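\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\def\p{\partial}
\def\d{\delta}
\def\l{\langle}
\def\r{\rangle}
\def\la{\lambda}
\def\ep{\varepsilon}
\def\X{\mathcal X}
\def\Y{\mathcal Y}
\def\H{\mathcal H}
\def\C{\mathcal C}
\def\R{\mathcal R}
\def\G{\mathcal G}
\def\dom{\operatorname{dom}}
\def\Ran{\operatorname{Ran}}
\def\err{\operatorname{err}}

\title[Exact convergence exponents of proximal ADMM]
{On the exact convergence exponents of proximal ADMM for constrained linear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

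\begin{abstract}
We study proximal ADMM, with fixed parameters and early stopping, for constrained linear inverse problems with noise level $\delta$. Its known convergence rate requires separate multipliers for the penalty and the constraint. We assume only the usual benchmark source condition on their sum, under which Tikhonov regularization has error $O(\delta^{1/2})$. For the nonnegativity constraint and the squared $H^m$ norm on the $d$-dimensional torus we prove the rate $O(\delta^\gamma)$ with $\gamma=\max\{1/(m+1),2/(d+4)\}$. For $m\ge2$ no larger exponent is valid for all compact forward operators, even in $L^2$ and even if the best iterate after a fixed number of initial steps is selected. For $d=1$, $m=2$ and every finitely smoothing operator, an explicit solution has exact order $\delta^{3/7}$ in the penalty norm. For general regularization operators and constraints the convergence can be arbitrarily slow.
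\end{abstract}

\maketitle

\section{\bf Introduction}

The alternating direction method of multipliers (ADMM) is attractive for inverse problems because it treats the forward operator, the penalty and the constraint in separate steps. In this paper we show that this separation costs accuracy, and we compute the loss for a classical family of problems.

Let $\X,\Y,\H$ be real Hilbert spaces, $A:\X\to\H$ a bounded linear operator, $L$ a closed linear operator from $\X$ to $\Y$, $f$ a strongly convex function on $\Y$, and $\C\subset\X$ a closed convex set. We seek the solution $x^\dag$ of
\begin{equation}\label{prob}
\min\{\R(x): Ax=b\},\qquad \R(x):=f(Lx)+\iota_\C(x),
\end{equation}
from data $b^\d$ with $\|b^\d-b\|\le\d$. Here $\iota_\C$ is the indicator function of $\C$, and $\R=\infty$ outside $\dom(L)$. Given $\rho_1,\rho_2,\rho_3>0$ and a positive semi-definite operator $Q$, the proximal ADMM of Jiao, Jin, Lu and Wang \cite{JJLW16,JJLW17} is
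\begin{equation}\label{admm}
\begin{split}
z^{k+1}&=\arg\min_{z\in\dom(L)}\Big\{\frac{\rho_1}{2}\Big\|Az-b^\d+\frac{\la^k}{\rho_1}\Big\|^2
+\frac{\rho_2}{2}\Big\|Lz-y^k+\frac{\mu^k}{\rho_2}\Big\|^2\\
&\hspace{2.8cm}+\frac{\rho_3}{2}\Big\|z-x^k+\frac{\nu^k}{\rho_3}\Big\|^2+\frac12\|z-z^k\|_Q^2\Big\},\\
y^{k+1}&=\operatorname{prox}_{f/\rho_2}(Lz^{k+1}+\mu^k/\rho_2),\qquad
x^{k+1}=P_\C(z^{k+1}+\nu^k/\rho_3),\\
\la^{k+1}&=\la^k+\rho_1(Az^{k+1}-b^\d),\qquad
\mu^{k+1}=\mu^k+\rho_2(Lz^{k+1}-y^{k+1}),\\
\nu^{k+1}&=\nu^k+\rho_3(z^{k+1}-x^{k+1}).
\end{split}
\end{equation}
With a suitable stopping rule this is a regularization method, and no source condition is needed for that \cite{JJLW16,JJLW17}. Jin \cite[Theorem 3.2]{Jin23} proved that the three errors
\begin{equation}\label{errors}
\|x^k-x^\dag\|,\qquad \|y^k-Lx^\dag\|,\qquad \|z^k-x^\dag\|
\end{equation}
are $O(\d^{1/4})$ for $k\sim\d^{-1}$, provided that
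\begin{equation}\label{split}
\big(L^*\p f(Lx^\dag)+\p\iota_\C(x^\dag)\big)\cap\Ran(A^*)\ne\emptyset .
\end{equation}

The benchmark source condition of regularization theory for the problem \eqref{prob} is
\begin{equation}\label{sc}
\p\R(x^\dag)\cap\Ran(A^*)\ne\emptyset .
\end{equation}
Under \eqref{sc}, Tikhonov regularization \cite{BO04} and the augmented Lagrangian method \cite{FLR11,FS10} reach the Bregman distance $O(\d)$, and hence $\|L(x-x^\dag)\|=O(\d^{1/2})$. Condition \eqref{split} implies \eqref{sc}, and the two agree when $L=I$ and $\C=\X$. In general the converse needs a sum rule for subdifferentials. That rule already fails for nonnegative functions with a second derivative penalty, a combination long used in practice \cite{P82}, because the multiplier of the constraint may be a singular measure. It is therefore natural to ask which rate \eqref{admm} has under \eqref{sc}.

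In Section \ref{sect3} we answer this question for $\C=\{x\ge0\}$ and $f(Lx)=\frac12\|x\|_{H^m}^2$ on the $d$-dimensional torus, with parameters that do not depend on $\d$. For every bounded $A$, an a priori stopping rule makes all errors in \eqref{errors} of order $\d^\gamma$, where
\begin{equation}\label{gamma}
\gamma=\max\Big\{\frac1{m+1},\ \frac2{d+4}\Big\}.
\end{equation}
Our main result, Theorem \ref{thm:lower}, shows that this exponent is exact for all $m\ge2$ and $d\ge1$. For each $\gamma'>\gamma$ we construct a compact injective $A$, a solution satisfying \eqref{sc}, and noisy data for which each error in \eqref{errors} is at least $\d^{\gamma'}$. This holds for all small $\d$ and all $k\ge k_0$, with $k_0$ independent of $\d$. Thus the worst-case exponent is $2/5$ for $d=1$, $m\ge2$, it is $1/3$ for $m=2$, $d\ge2$, and it is less than $1/4$ when $m\ge4$ and $d\ge5$.

The loss also occurs for standard operators. For $d=1$, $m=2$ and every finitely smoothing $A$, an explicit solution with a free boundary has $y$-error of exact order $\d^{3/7}$ (Theorem \ref{thm:37}). In Section \ref{sect4} we show that, for general $L$ and $\C$, condition \eqref{sc} implies no rate at all. Hence \eqref{split} cannot be replaced by \eqref{sc} in Jin's theorem, however much its exponent is lowered.

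To our knowledge, lower bounds of this kind are new. Those available for ADMM, such as \cite{CSYZZ26,DY16}, concern the number of iterations for noise-free problems, and the study \cite{RLY19} of problems without multipliers concerns convergence rather than rates in $\d$. Closest to our upper bound is the work of Hinterm\"uller, Schiela and Wollner \cite{HSW14} on quadratic penalization of state constraints. They obtain dimension dependent estimates in the presence of measure-valued multipliers, and give numerical evidence of sharpness at isolated contact points. Our upper and lower bounds both rest on a last-iterate estimate, proved in Section \ref{sect2}, which compares the iteration with approximate multipliers. Approximate multipliers are a known tool for the augmented Lagrangian method \cite{FG12,FLR11}, and the identities we combine them with come from \cite{JJLW16,Jin23}.

We close with some conventions. By the \emph{parameters} of \eqref{admm} we mean $\rho_1,\rho_2,\rho_3$, $Q$ and the initial guess. Except in Remark \ref{rk:remedy}, they are independent of $\d$. The largest and the smallest number in \eqref{errors} are denoted by $\err_k^+$ and $\err_k^-$. We write $\|z\|_Q^2=\l z,Qz\r$, $\Delta z^k=z^k-z^{k-1}$ and $\Delta^2z^k=\Delta z^k-\Delta z^{k-1}$, while $\triangle$ is the Laplacian. The letters $c$ and $C$ stand for positive constants independent of $k$ and $\d$.

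\section{\bf Proximal ADMM with approximate multipliers}\label{sect2}

We work under the hypotheses of \cite[Section 3]{Jin23}, which make \eqref{admm} well defined.

\begin{assumption}\label{ass}
The operators $A$ and $Q$ are bounded, $Q$ is self-adjoint and positive semi-definite, and $\C$ is nonempty, closed and convex. The operator $L$ is closed and densely defined, and $\|Ax\|^2+\|Lx\|^2\ge c_0\|x\|^2$ on $\dom(L)$ for some $c_0>0$. The function $f$ is proper, lower semi-continuous and strongly convex, so that for some $\sigma_f>0$
$$
f(y')\ge f(y)+\l\mu,y'-y\r+\sigma_f\|y'-y\|^2\qquad\text{whenever }\mu\in\p f(y).
$$
\end{assumption}

In particular, there is a constant $c_1$ with
\begin{equation}\label{coer}
\rho_3\|u\|^2+\|u\|_Q^2\le c_1\big(\rho_1\|Au\|^2+\rho_2\|Lu\|^2\big),\qquad u\in\dom(L).
\end{equation}
For $k\ge1$ the optimality conditions in \eqref{admm} say that $\mu^k\in\p f(y^k)$, $\nu^k\in\p\iota_\C(x^k)$ and
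\begin{equation}\label{opt}
A^*\la^k+L^*(\mu^k+\rho_2\Delta y^k)+\nu^k+\rho_3\Delta x^k+Q\Delta z^k=0 .
\end{equation}

We compare the iterates with an arbitrary \emph{reference point} $x^*$ with $\R(x^*)<\infty$. Put $y^*=Lx^*$, $\d_*=\|Ax^*-b^\d\|$ and
$$
\G(\mu,\nu):=\sup_{y\in\Y,\ x\in\C}\big\{f(y^*)-f(y)+\l\mu,y-y^*\r+\l\nu,x-x^*\r\big\}\ge0 .
$$
For $(\mu^k,\nu^k)$ the supremum is attained at $(y^k,x^k)$, so
$$
D_k:=\G(\mu^k,\nu^k)\ge\sigma_f\|y^k-y^*\|^2 .
$$
We call $(\bar\la,\bar\mu,\bar\nu)\in\H\times\dom(L^*)\times\X$ \emph{admissible} if
$$
A^*\bar\la+L^*\bar\mu+\bar\nu=0\qquad\text{and}\qquad \G(\bar\mu,\bar\nu)<\infty .
$$
For such a triple we use the scaled variables
\begin{gather*}
p^k=\Big(\frac{\la^k}{\sqrt{\rho_1}},\frac{\mu^k}{\sqrt{\rho_2}},\frac{\nu^k}{\sqrt{\rho_3}}\Big),\qquad
\bar p=\Big(\frac{\bar\la}{\sqrt{\rho_1}},\frac{\bar\mu}{\sqrt{\rho_2}},\frac{\bar\nu}{\sqrt{\rho_3}}\Big),\\
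w^k=\big(0,\sqrt{\rho_2}(y^k-y^*),\sqrt{\rho_3}(x^k-x^*)\big),\qquad e^k=z^k-x^*,
\end{gather*}
and the quantities
\begin{align*}
\Phi_k&=\tfrac12\big(\|p^k-\bar p\|^2+\|w^k\|^2+\|e^k\|_Q^2\big),\\
E_k&=\tfrac12\big(\|\Delta p^k\|^2+\|\Delta w^k\|^2+\|\Delta z^k\|_Q^2\big).
\end{align*}

\begin{proposition}\label{prop}
Let Assumption \ref{ass} hold, let $(\bar\la,\bar\mu,\bar\nu)$ be admissible, and set
$$
\Gamma_k:=\frac{\Phi_0}{k}+\G(\bar\mu,\bar\nu)+\rho_1k\d_*^2 .
$$
Then $\Phi_k\le2k\Gamma_k$ and $D_k+kE_k\le C\Gamma_k$ for all $k\ge8$, where $C$ depends only on $c_1$ and $\rho_2/\sigma_f$.
\end{proposition}

\begin{proof}
Let $Mu=(\sqrt{\rho_1}Au,\sqrt{\rho_2}Lu,\sqrt{\rho_3}u)$ and $\zeta=(\sqrt{\rho_1}(b^\d-Ax^*),0,0)$. For $i\ge1$ and $u\in\dom(L)$, the multiplier updates and \eqref{opt} read
\begin{gather}
Me^i=\Delta p^i+w^i+\zeta,\label{a}\\
\l p^i+\Delta w^i,Mu\r+\l Q\Delta z^i,u\r=0.\label{b}
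\end{gather}
For $i\ge2$ the monotonicity of the subdifferentials gives
\begin{equation}\label{c}
\l\Delta p^i,\Delta w^i\r\ge2\sigma_f\|\Delta y^i\|^2 .
\end{equation}

We first argue as in \cite[Section 3]{Jin23}. Take $u=e^i$ in \eqref{b}, and use \eqref{a}, $\l\bar p,Me^i\r=0$ and $\Delta w^i\perp\zeta$. This yields
$$
\Phi_i-\Phi_{i-1}+E_i+\l\Delta p^i,\Delta w^i\r+\l p^i-\bar p,w^i+\zeta\r=0 .
$$
The definition of $\G$ gives $\l p^i-\bar p,w^i\r\ge D_i-\G(\bar\mu,\bar\nu)$, and clearly $E_1+\l\Delta p^1,\Delta w^1\r\ge0$. With $\Phi^*=\max_{1\le i\le k}\Phi_i$ we obtain for $1\le l\le k$
$$
\Phi_l+\sum_{i=2}^l(D_i+E_i)\le\Phi_0+k\G(\bar\mu,\bar\nu)+k\|\zeta\|\sqrt{2\Phi^*}\le k\Gamma_k+\tfrac12\Phi^* .
$$
Hence $\Phi^*\le2k\Gamma_k$ and
\begin{equation}\label{sum}
\Phi_k+\sum_{i=2}^k(D_i+E_i)\le2k\Gamma_k .
\end{equation}

Next, subtracting two consecutive instances of \eqref{b} gives
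\begin{equation}\label{d}
\l\Delta p^{i+1}+\Delta^2w^{i+1},Mu\r+\l Q\Delta^2z^{i+1},u\r=0,\qquad i\ge1 .
\end{equation}
Take $u=\Delta z^{i+1}$, for which $Mu=\Delta^2p^{i+1}+\Delta w^{i+1}$. We get
$$
E_i-E_{i+1}=\l\Delta p^{i+1},\Delta w^{i+1}\r+\tfrac12\|M\Delta z^{i+1}-\Delta w^i\|^2+\tfrac12\|\Delta^2z^{i+1}\|_Q^2 .
$$
So $E_i$ is nonincreasing, as in \cite[Lemma 2.4]{JJLW16}. Let $i\ge2$. By this identity and \eqref{c}, each of $\rho_2\|\Delta y^i\|^2$, $\rho_1\|A\Delta z^{i+1}\|^2$ and $\rho_2\|L\Delta z^{i+1}-\Delta y^i\|^2$ is at most $C(E_{i-1}-E_{i+1})$. Using \eqref{coer} and then the identity once more, we find
\begin{equation}\label{incr}
\|M\Delta z^{i+1}\|^2+\|\Delta z^{i+1}\|_Q^2+\|\Delta w^i\|^2+\|\Delta z^i\|_Q^2\le C(E_{i-1}-E_{i+1}).
\end{equation}

Finally we telescope $D_i$, adapting \cite[Lemma 2.5]{JJLW16}. Let
$$
S_i=\l\Delta w^i,Me^i\r+\l Q\Delta z^i,e^i\r .
$$
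Inserting $(y^{i+1},x^{i+1})$ in the supremum defining $D_i$ shows that $D_{i+1}-D_i\le\l\Delta p^{i+1},w^{i+1}\r$. By \eqref{a}, and by \eqref{d} with $u=e^{i+1}$, the right hand side equals
$$
S_i-S_{i+1}+\l\Delta w^i,M\Delta z^{i+1}\r+\l Q\Delta z^i,\Delta z^{i+1}\r-\|\Delta p^{i+1}\|^2-\l\Delta p^{i+1},\zeta\r .
$$
Applying \eqref{incr} for $i$ and $i+1$, we arrive at
\begin{equation}\label{tele}
D_{i+1}+S_{i+1}+E_{i+1}\le D_i+S_i+C(E_{i-1}-E_{i+2})+\tfrac12\|\zeta\|^2,\qquad i\ge2 .
\end{equation}
The first two components of \eqref{a}, together with \eqref{coer}, give
\begin{equation}\label{ez}
\|Me^i\|^2+\|e^i\|_Q^2\le C(D_i+E_i+\|\zeta\|^2),
\end{equation}
and therefore $|S_i|\le\frac12D_i+C(E_i+\|\zeta\|^2)$. Summing \eqref{tele} over $l\le i<k$, where $l\ge3$, now yields
$$
\tfrac12D_k+(k-l)E_k\le\tfrac32D_l+C(E_{l-1}+k\|\zeta\|^2).
$$
By \eqref{sum} some $l\in[3,k/2]$ satisfies $D_l+E_{l-1}\le16\Gamma_k$. This proves the proposition.
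\end{proof}

\begin{remark}
Condition \eqref{split} provides an admissible triple with $\G(\bar\mu,\bar\nu)=0$ for $x^*=x^\dag$. In that special case Proposition \ref{prop} and \eqref{ez} give $\err_k^+=O(\d^{1/2})$ for $k\sim\d^{-1}$. The losses proved below are thus caused entirely by the difference between \eqref{split} and \eqref{sc}.
\end{remark}

In the rest of the paper
\begin{equation}\label{quad}
f=\tfrac12\|\cdot\|^2,\qquad \C\text{ is a cone},\qquad \|Lx\|\ge\|x\|\ \text{ on }\dom(L).
\end{equation}
Then $\mu^k=y^k$, and $\nu^k$ belongs to the polar cone $\C^\circ$. Moreover, $\G(\mu,\nu)$ is finite exactly when $\nu\in\C^\circ$, in which case it equals $\frac12\|\mu-Lx^*\|^2+|\l\nu,x^*\r|$.

\begin{corollary}\label{cor}
Let Assumption \ref{ass} and \eqref{quad} hold. For a reference point $x^*$ and an admissible triple put
$$
\Theta_k:=\frac{1+\|Lx^*\|^2+\|\bar\la\|^2+\|\bar\nu\|^2}{k}+\|\bar\mu-Lx^*\|^2+|\l\bar\nu,x^*\r|+k\d_*^2 .
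$$
There is a constant $C$, depending only on the parameters, such that for $k\ge8$ and $\varphi\in\dom(L)$
\begin{align}
\|x^k-x^*\|^2+\|y^k-Lx^*\|^2+\|z^k-x^*\|^2+|\l\nu^k,x^*\r|&\le C\Theta_k,\label{E1}\\
\|\la^k\|^2+\|\nu^k\|^2&\le Ck\Theta_k,\label{E2}\\
\|Az^k-b^\d\|^2+\|Lz^k-y^k\|^2+\|z^k-x^k\|^2&\le C\Theta_k/k,\label{E3}\\
|\l y^k,L\varphi\r+\l\la^k,A\varphi\r+\l\nu^k,\varphi\r|^2&\le C\|L\varphi\|^2\,\Theta_k/k.\label{E4}
\end{align}
\end{corollary}

\begin{proof}
We have $\Gamma_k\le C\Theta_k$, and \eqref{coer} holds with $c_1=(\rho_3+\|Q\|)/\rho_2$. The bound on $\Phi_k$ gives \eqref{E2}. The bound on $E_k$ gives \eqref{E3} and, through \eqref{opt}, also \eqref{E4}. The bound on $D_k$, together with \eqref{E3} and \eqref{quad}, gives \eqref{E1}.
\end{proof}

Since $C$ does not depend on the triple, we may choose a different triple for each $k$.

\section{\bf Proximal ADMM for nonnegative solutions}\label{sect3}

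Let $d,m\ge1$ be integers and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For $\xi\in2\pi\mathbb Z^d$ put $\l\xi\r=\max\{1,|\xi|\}$, and equip $H^r(\mathbb T^d)$ with the norm $\|v\|_r^2=\sum_\xi\l\xi\r^{2r}|\hat v(\xi)|^2$. Throughout this section
\begin{equation}\label{model}
\begin{gathered}
\X=\Y=L^2(\mathbb T^d),\qquad \C=\{x\ge0\text{ a.e.}\},\qquad f=\tfrac12\|\cdot\|^2,\\
\widehat{Lx}(\xi)=\l\xi\r^m\hat x(\xi),\qquad\dom(L)=H^m .
\end{gathered}
\end{equation}
Thus $L$ is self-adjoint and $L^2x=(-\triangle)^mx+\int x$. Assumption \ref{ass} and \eqref{quad} hold for every bounded $A$. For $x^\dag\in\C\cap H^m$ and $g\in\X$, we have $g\in\p\R(x^\dag)$ if and only if
\begin{equation}\label{kkt}
\omega:=L^2x^\dag-g\in H^{-m}\ \text{ is a nonnegative measure with }\ \l\omega,x^\dag\r=0 .
\end{equation}
Note also that any $x^\dag$ satisfying \eqref{sc} solves \eqref{prob} with $b=Ax^\dag$. We set
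$$
s=\min\Big\{m-1,\frac d2\Big\},\qquad\theta=\frac1{2s+2},\qquad\text{so that}\qquad\gamma=\frac1{s+2}=\frac{2\theta}{1+2\theta}.
$$

\begin{theorem}\label{thm:upper}
In the setting \eqref{model}, let $A$ be bounded and let $x^\dag$ satisfy \eqref{sc}. For any fixed parameters and any data with $\|b^\d-b\|\le\d$, the choice $k_\d\sim\d^{-2(1-\gamma)}$ gives $\err^+_{k_\d}=O(\d^\gamma)$ as $\d\to0$.
\end{theorem}

\begin{proof}
Let $g=-A^*\la^\dag$ satisfy \eqref{kkt}. We first show that $x^\dag\in H^{m+1}$. This kind of regularity is classical \cite{F71}, and on the torus the proof is short. Since $e^{\tau\triangle}x^\dag\ge0$, we have $\l\omega,x^\dag-e^{\tau\triangle}x^\dag\r\le0$. With $a_\xi=1-e^{-\tau|\xi|^2}$, the Cauchy--Schwarz inequality then gives
$$
\sum_\xi a_\xi\l\xi\r^{2m}|\hat x^\dag(\xi)|^2\le\sum_\xi a_\xi\l\xi\r^{-2m}|\hat g(\xi)|^2\le\tau\|g\|^2 .
$$
Dividing by $\tau$ and letting $\tau\to0$, we obtain $x^\dag\in H^{m+1}$ and hence $\omega\in H^{1-m}$.

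For $0<\tau\le1$ consider the admissible triple
\begin{equation}\label{heat}
\bar\la=\la^\dag,\qquad\bar\mu=L^{-1}(g+e^{\tau\triangle}\omega),\qquad\bar\nu=-e^{\tau\triangle}\omega .
\end{equation}
From $\omega\in H^{1-m}$ we get $\|\bar\nu\|^2\le C\tau^{1-m}$, and from $|\hat\omega(\xi)|\le\hat\omega(0)$ we get $\|\bar\nu\|^2\le C\tau^{-d/2}$. Since $a_\xi^2\le a_\xi\le\tau|\xi|^2$, we also have
\begin{align*}
\|\bar\mu-Lx^\dag\|^2&=\|e^{\tau\triangle}\omega-\omega\|_{-m}^2\le\tau\|\omega\|_{1-m}^2,\\
|\l\bar\nu,x^\dag\r|&=\l e^{\tau\triangle}\omega-\omega,x^\dag\r\le\tau\|\omega\|_{1-m}\|x^\dag\|_{m+1}.
\end{align*}
Thus $\Theta_k\le C(\tau^{-s}/k+\tau+k\d^2)$ for $x^*=x^\dag$. The choice $\tau=k^{-2\theta}$ gives $\Theta_k\le C(k^{-2\theta}+k\d^2)$, and \eqref{E1} finishes the proof.
\end{proof}

Our main result says that the exponent in Theorem \ref{thm:upper} cannot be raised.

\begin{theorem}\label{thm:lower}
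In the setting \eqref{model}, let $m\ge2$ and $\gamma'>\gamma$. There exist a compact injective operator $A$ on $L^2(\mathbb T^d)$, a solution $x^\dag$ satisfying \eqref{sc}, and data $b^\d$ with $\|b^\d-Ax^\dag\|\le\d$, with the following property. For any fixed parameters there are $k_0$ and $\d_0>0$ such that
$$
\err_k^-\ge\d^{\gamma'}\qquad\text{for all }k\ge k_0\text{ and }0<\d\le\d_0 .
$$
\end{theorem}

The proof uses \eqref{E1} and \eqref{E2} to show that $\nu^k$ carries too little mass near a contact set of $x^\dag$. The operator $A$ is built so that the missing mass produces an error in a smooth direction, where the $L^2$ norm detects it. We begin with the local shape of $x^\dag$.

\begin{lemma}\label{lem:block}
Let $m\ge2$ and $1\le n\le2m-2$. Let $\varpi_h$ be the Dirac measure at $0\in\mathbb R^n$ if $n<2m-2$, and the uniform probability measure on the sphere $|u|=e^{-h}$ if $n=2m-2$. For all large $h$ there is a continuous function $U_h$ on the unit ball of $\mathbb R^n$ such that, with constants independent of $h$,
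\begin{enumerate}
\item[(i)] $(-\triangle)^mU_h=\varpi_h$, $0\le U_h\le Ch$, and $U_h=0$ on the support of $\varpi_h$;
\item[(ii)] $U_h(u)\ge ch|u|^2$ for $e^{-h/2}\le|u|<1$;
\item[(iii)] $|\p^\alpha U_h(u)|\le C_\alpha h$ for $1/2\le|u|<1$ and every multi-index $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $n<2m-2$, then $(-\triangle)^m$ has a fundamental solution $F$ which is a multiple of $|u|^{2m-n}$ or of $|u|^{2m-n}\log|u|$. Since $2m-n\ge3$, we have $|F|\le C|u|^2$ on the ball, and $U_h=h|u|^2+F$ has the required properties.

Let $n=2m-2$. Iterating the formula $\triangle|u|^a=a(a+n-2)|u|^{a-2}$ shows that, away from the origin,
$$
(-\triangle)^m\big[|u|V(\log|u|)\big]=|u|^{1-2m}(\mathscr PV)(\log|u|),
$$
where
$$
\mathscr P=(\p_\tau^2-1)^2\prod_{a\in I}(a^2-\p_\tau^2),\qquad I=\{3,5,\dots,2m-3\}.
$$
Let $W$ be the convolution of the kernels $e^{-a|\tau|}/(2a)$, $a\in I$. For $m=2$ the set $I$ is empty and $W$ is the Dirac measure. Define
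$$
V_1(\tau)=\int_{-\infty}^\tau\sinh(\tau-\tau')\,W(d\tau'),\qquad V(\tau)=\int_0^\tau\sinh(\tau-\tau')V_1(\tau')\,d\tau' .
$$
Then $\mathscr PV$ is the Dirac measure at $0$. Both $V_1$ and $V$ are nonnegative on $\mathbb R$, and $V(0)=0$. As $\tau\to\infty$, $e^{-\tau}V_1(\tau)$ has a finite positive limit, and hence so does $V(\tau)/(\tau e^\tau)$.

Put $U(u)=|u|V(\log|u|)$. For $\tau<0$, $V$ is a linear combination of $e^{\pm\tau}$ and $e^{a\tau}$, $a\in I$. So on $|u|<1$ the function $U$ is a polynomial of degree less than $2m$. It follows that $(-\triangle)^mU$ is the surface measure of the unit sphere $S^{n-1}$. For $\tau>0$ we have $\mathscr PV=0$. In view of the growth of $V$, on $|u|>1$ the function $U$ is a positive multiple of $|u|^2\log|u|$ plus a linear combination of $\log|u|$ and powers $|u|^a$ with $a\le2$. Therefore $U_h(u)=e^{-2h}U(e^hu)/|S^{n-1}|$ satisfies (i)--(iii).
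\end{proof}

We now construct the problem. Let $m\ge2$ and $n=2s=\min\{d,2m-2\}$, so that $s\ge1/2$ and $\theta=1/(n+2)\le1/3$. Functions and measures on $\mathbb T^n$ are regarded as objects on $\mathbb T^d$ that are constant in the last $d-n$ variables. This preserves all Sobolev norms. Fix $q>1$ so close to $1$ that
\begin{equation}\label{kappa}
\kappa:=\theta+\tfrac17(1-1/q)\qquad\text{satisfies}\qquad q^2\kappa<2\theta .
\end{equation}
Note that $\theta<\kappa<1/2$. For $j\ge j_0$, with $j_0$ sufficiently large, set
$$
h_j=q^j,\qquad K_j=e^{h_j},\qquad\ep_j=K_j^{-\kappa},\qquad\ell_j=j^{-2}.
$$
Constants below are independent of $j$. We will often use that any power $j^C$ is negligible compared with any positive power of $h_j$.

Choose disjoint balls $B_j\subset\mathbb T^n$ with centers $t_j$ and radii $\ell_j$, and use the coordinate $u=(t-t_j)/\ell_j$ on $B_j$. Let $\chi\in C_c^\infty(\{|u|<1\})$ satisfy $0\le\chi\le1$ and $\chi=1$ on $|u|\le1/2$. Define
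$$
x^\dag=h_j^{-2}\ell_j^{2m-n}\chi(u)U_{h_j}(u)\ \text{ on }B_j,\qquad x^\dag=0\ \text{ outside }\textstyle\bigcup_jB_j .
$$
This function is continuous and nonnegative, and on $B_j$
\begin{equation}\label{growth}
x^\dag\ge j^{-C}h_j^{-1}|u|^2\qquad\text{for }K_j^{-1/2}\le|u|\le1/2 .
\end{equation}
Let $\omega_j$ be the copy of $\varpi_{h_j}$ in $B_j$ with total mass $h_j^{-2}$, and let $\omega=\sum_j\omega_j$. Then
$$
g:=L^2x^\dag-\omega=\int x^\dag+\sum_jg_j,
$$
where $g_j$ is smooth and supported in the part $|u|\ge1/2$ of $B_j$. By Lemma \ref{lem:block}(iii), $|\p^\alpha g_j|\le j^{C_\alpha}h_j^{-1}$, so $g\in C^\infty$. Since $n<2m$, finite measures on $\mathbb T^n$ embed continuously in $H^{-m}$. Hence $x^\dag\in H^m$. As $x^\dag=0$ $\omega$-almost everywhere, \eqref{kkt} holds.

To define $A$, take $\phi,\beta\in C_c^\infty(\{|u|<1/2\})$ with mean zero and disjoint supports, such that $\phi\ne0$ and $\beta=1$ on $|u|\le1/4$. Put
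$$
\varphi_j=\phi(u)+\ep_j\beta(u)\ \text{ on }B_j,\qquad\varphi_j=0\ \text{ elsewhere}.
$$
These functions are mutually orthogonal. They satisfy $j^{-C}\le\|\varphi_j\|\le1$ and $\|\varphi_j\|_{2m+1}\le j^C$. Since $g$ is constant on the support of $\varphi_j$,
\begin{equation}\label{alpha}
\l g,\varphi_j\r=0,\qquad\l Lx^\dag,L\varphi_j\r=\l\omega,\varphi_j\r=\ep_jh_j^{-2}=:\alpha_j .
\end{equation}
Let $P_j$ be the orthogonal projection onto the span of $\varphi_j$. Let $\Lambda$ be the Fourier multiplier on $\mathbb T^d$ with symbol $1/\log\log(e^e+|\xi|)$. We set
$$
T=I-\sum_j(1-K_j^{-1/2})P_j,\qquad A=\Lambda T .
$$
The operator $A$ is compact and injective, and $A^*=T\Lambda$. Since $g=Tg=A^*\Lambda^{-1}g$, the function $x^\dag$ satisfies \eqref{sc}.

The next lemma improves the estimate for the triple \eqref{heat} by a logarithmic factor, without using the constraint.

\begin{lemma}\label{lem:cert}
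For this problem and every large $k$ there is an admissible triple $(\bar\la,\bar\mu,0)$ with
$$
k^{-1/2}\|\bar\la\|+\|\bar\mu-Lx^\dag\|\le Ck^{-\theta}(\log k)^{-2}\log\log k .
$$
\end{lemma}

\begin{proof}
Let $\psi$ be a smooth even probability density supported in the unit ball of $\mathbb R^n$, and let $\psi_N=N^n\psi(N\,\cdot)$. Then $\hat\psi$ decays rapidly and $|1-\hat\psi(\xi)|\le C\min\{1,|\xi|^2\}$. Put
$$
b_j=k^{-1/2}\|\omega_j*\psi_N\|+\|\omega_j-\omega_j*\psi_N\|_{-m}.
$$
We claim that $\sum_jb_j\le Ck^{-\theta}(\log k)^{-2}$ for a suitable $N$.

If $n<2m-2$, take $N=k^{1/(n+3)}$. Since $|\hat\omega_j|\le h_j^{-2}$ and $2m\ge n+3$, Parseval's identity gives $b_j\le Ch_j^{-2}N^{-3/2}$. The claim follows because $3/(2n+6)>\theta$.

If $n=2m-2$, take $N=k^\theta$. Now $n\ge2$, and $\omega_j$ is carried by a sphere of radius $r_j=\ell_je^{-h_j}\ge e^{-2h_j}$. The Fourier transform of the surface measure of $S^{n-1}$ is $O((1+|\xi|)^{-(n-1)/2})$, so
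$$
|\hat\omega_j(\xi)|^2\le\frac{Ch_j^{-4}}{1+r_j|\xi|}\le\frac{Ch_j^{-4}}{1+r_jN}\Big(1+\frac N{\l\xi\r}\Big).
$$
Parseval's identity and $k=N^{n+2}$ give $b_j\le Ch_j^{-2}N^{-1}(1+r_jN)^{-1/2}$. The indices with $h_j\le\frac14\log N$ have $r_jN\ge N^{1/2}$ and contribute $O(N^{-5/4})$. The others contribute $O(N^{-1}(\log N)^{-2})$. This proves the claim.

In both cases let $\tilde\omega$ be the sum of $\omega_j*\psi_N$ over the indices with $\ell_j\ge8/N$. The omitted measures have total mass $O(q^{-c\sqrt N})$, and $N\le k^\theta$. Hence
$$
k^{-1/2}\|\tilde\omega\|+\|\omega-\tilde\omega\|_{-m}\le Ck^{-\theta}(\log k)^{-2},\qquad\|\tilde\omega\|_1\le CN^{1+n/2}\le Ck^{1/2}.
$$
Each retained $\omega_j*\psi_N$ is supported in $|u|\le1/4$, where $\varphi_j=\ep_j$. So $\l\tilde\omega,\varphi_j\r\in\{0,\alpha_j\}$, and $\|P_j\tilde\omega\|_1\le j^C\alpha_j\le C\ep_j$. The function
$$
v=g+\tilde\omega+\sum_{K_j\le k}(K_j^{1/2}-1)P_j\tilde\omega
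$$
satisfies
$$
Tv=g+\tilde\omega-\sum_{K_j>k}(1-K_j^{-1/2})P_j\tilde\omega .
$$
Since $K_j$ grows at least geometrically, the first sum is $O(k^{1/2-\kappa})$ and the second is $O(k^{-\kappa})$, both in $H^1$. Consequently
$$
k^{-1/2}\|v\|+\|Tv-L^2x^\dag\|_{-m}\le Ck^{-\theta}(\log k)^{-2},\qquad\|v\|_1\le Ck^{1/2}.
$$
Splitting the frequencies at $|\xi|=k$ gives $\|\Lambda^{-1}v\|\le C(\|v\|+k^{-1}\|v\|_1)\log\log k$. We may thus take $\bar\la=-\Lambda^{-1}v$ and $\bar\mu=L^{-1}Tv$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use the problem just constructed. Put
$$
G_k=k^{-2\theta}(\log k)^{-4+1/10},
$$
and let $\bar k$ be the largest integer $k$ with $k\d^2\le G_k$. Then $\bar k=\d^{-2/(1+2\theta)+o(1)}$ as $\d\to0$.

\emph{The iterates with $k\le\bar k$.} Here $b^\d$ may be any data with $\|b^\d-Ax^\dag\|\le\d$. All $o$-terms in this step refer to $k\to\infty$ and are uniform in $\d$ and $b^\d$. By Lemma \ref{lem:cert}, Corollary \ref{cor} applies with $x^*=x^\dag$ and $\Theta_k\le CG_k$. Choose $j$ with $K_{j-2}<k\le K_{j-1}$. Then $k^q\le K_j\le k^{q^2}$, so $h_j$ is comparable with $\log k$. By \eqref{kappa},
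\begin{equation}\label{small}
G_k\le Ck^{-2\theta}h_j^{-4+1/10},\qquad j^Ch_jG_k+j^C(G_k/k)^{1/2}=o(\alpha_j).
\end{equation}

We estimate the terms in \eqref{E4} for $\varphi=\varphi_j$. By \eqref{E2} and $\|A\varphi_j\|\le K_j^{-1/2}$,
$$
|\l\la^k,A\varphi_j\r|\le Ck^{1/2-\theta}K_j^{-1/2}\le CK_j^{-\theta-(1/2-\theta)(1-1/q)}=o(\alpha_j),
$$
because $1/2-\theta>1/7$. Since $\nu^k\le0$, \eqref{E1} says that $\int|\nu^k|x^\dag\le CG_k$. Let $w=k^{-\theta}h_j^{-1/4}$, which lies between $K_j^{-1/2}$ and $1/4$ for large $k$. On the part $|u|\le w$ of $B_j$ we use \eqref{E2} and the Cauchy--Schwarz inequality. On $w\le|u|\le1/2$ we use \eqref{growth}. As $(s+1)\theta=1/2$ and $s\ge1/2$, this gives
\begin{align*}
\int_{|u|\le1/2}|\nu^k|&\le Cw^s(kG_k)^{1/2}+j^Ch_jw^{-2}G_k\\
&\le j^Ch_j^{-2}\big(h_j^{1/20-s/4}+h_j^{-2/5}\big)=o(h_j^{-2}).
\end{align*}
So the part $\ep_j\beta$ of $\varphi_j$ contributes $o(\alpha_j)$ to $\l\nu^k,\varphi_j\r$. The part $\phi$ is supported in $1/4\le|u|\le1/2$. By \eqref{growth} and \eqref{small} it contributes at most $j^Ch_jG_k=o(\alpha_j)$.

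Now \eqref{E4} and \eqref{small} show that $\l y^k,L\varphi_j\r=o(\alpha_j)$. By \eqref{E3}, $\l z^k,L^2\varphi_j\r$ and $\l x^k,L^2\varphi_j\r$ are $o(\alpha_j)$ as well. Comparing with \eqref{alpha}, we find $k_0$, independent of $\d$, such that
\begin{equation}\label{early}
\err_k^-\ge j^{-C}\alpha_j\ge k^{-q^3\kappa}\ge\bar k^{-q^3\kappa},\qquad k_0\le k\le\bar k .
\end{equation}

\emph{The iterates with $k>\bar k$.} We now specify the data. Let $\d$ be small, choose $j$ with $K_{j+1}\le\bar k<K_{j+2}$, and set
$$
\tau=\d K_j^{1/2},\qquad x^*=x^\dag+\tau\varphi_j,\qquad b^\d=Ax^* .
$$
Then $\|b^\d-Ax^\dag\|=\d\|\Lambda\varphi_j\|\le\d$ and $\tau\le\d\bar k^{1/2}\le K_j^{-\theta}$. The function $\varphi_j$ can be negative only on $1/4\le|u|\le1/2$. By \eqref{growth}, $x^*\ge0$ for small $\d$. So $x^*$ is a reference point with $\d_*=0$.

Since $\varphi_j$ has mean zero, $L^2\varphi_j$ is supported in $B_j$. Therefore
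$$
v_j=L^2\varphi_j+(K_j^{1/2}-1)P_jL^2\varphi_j
$$
satisfies $Tv_j=L^2\varphi_j$ and $\|\Lambda^{-1}v_j\|\le j^CK_j^{1/2}$. With $\bar\la,\bar\mu$ from Lemma \ref{lem:cert}, the triple $(\bar\la-\tau\Lambda^{-1}v_j,\ \bar\mu+\tau L\varphi_j,\ 0)$ is admissible. For $k>\bar k$ we have $G_k<k\d^2$ and $k>K_j^q$. Hence, for this triple and the reference point $x^*$,
$$
\frac{\Theta_k}{k}\le\frac{CG_k}{k(\log k)^{1/20}}+\frac{j^C\d^2K_j^2}{k^2}\le C\d^2h_j^{-1/20}.
$$
By \eqref{E3}, for small $\d$,
$$
|\l z^k-x^*,\varphi_j\r|=K_j^{1/2}|\l Az^k-b^\d,\Lambda^{-1}\varphi_j\r|\le\tau j^Ch_j^{-1/40}\le\tfrac12\tau\|\varphi_j\|^2 .
$$
Thus $\|L(z^k-x^\dag)\|\ge\|z^k-x^\dag\|\ge\frac12\tau\|\varphi_j\|$. Again by \eqref{E3}, $\|Lz^k-y^k\|$ and $\|z^k-x^k\|$ are $O(\d)$, which is negligible compared with $\tau\|\varphi_j\|$. We conclude that
\begin{equation}\label{late}
\err_k^-\ge j^{-C}\tau\ge j^{-C}\d\,\bar k^{1/(2q^2)},\qquad k>\bar k .
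\end{equation}

As $\d\to0$, the right hand sides of \eqref{early} and \eqref{late} are $\d^{\gamma_1+o(1)}$ and $\d^{\gamma_2+o(1)}$, where
$$
\gamma_1=\frac{2q^3\kappa}{1+2\theta},\qquad\gamma_2=1-\frac1{q^2(1+2\theta)} .
$$
Both tend to $\gamma$ as $q\downarrow1$. It suffices to fix $q$ at the outset so that $\gamma_1,\gamma_2<\gamma'$.
\end{proof}

\begin{remark}
Some restriction such as $k\ge k_0$ is necessary, since the initial guess is allowed to be the solution. For $y^0=0$ it can be dropped for the $y$-error. Indeed, \eqref{opt} then shows by induction that $y^k\in H^m$, whereas $Lx^\dag\notin H^m$ because $\omega$ is singular. Each iterate depends continuously on the data. Hence the finitely many errors $\|y^k-Lx^\dag\|$ with $k<k_0$ stay away from zero as $\d\to0$.
\end{remark}

\begin{remark}\label{rk:remedy}
It matters that the parameters are fixed. Under \eqref{model} the constant in Proposition \ref{prop} is independent of $\rho_1$. For $\rho_1\le1$ the triple \eqref{heat} gives
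$$
(\err_k^+)^2\le C\Big(\frac1{\rho_1k}+k^{-2\theta}+\rho_1k\d^2\Big).
$$
So $\rho_1=\d^s$ and $k\sim\d^{-s-1}$ restore the rate $O(\d^{1/2})$, at the price of more iterations.
\end{remark}

The operator in Theorem \ref{thm:lower} was designed for the purpose. The next result shows that the order $\d^{1/2}$ is lost for every finitely smoothing operator, and for a very simple solution.

\begin{theorem}\label{thm:37}
In the setting \eqref{model}, let $d=1$ and $m=2$, and assume that $c\|x\|_{-a}\le\|Ax\|\le C\|x\|_{-a}$ for some $a\ge0$. Let $\chi\in C_c^\infty(-\frac12,\frac12)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $[-\frac14,\frac14]$. Then $x^\dag(t)=\chi(t)\max\{t,0\}^3$ satisfies \eqref{sc}, and for any fixed parameters:
\begin{enumerate}
\item[(i)] $\err_{k_\d}^+=O(\d^{3/7})$ for $k_\d\sim\d^{-8/7}$ and all data with $\|b^\d-b\|\le\d$;
\item[(ii)] there are $c>0$ and $k_0$ such that, for every small $\d$, some data with $\|b^\d-b\|\le\d$ give $\|y^k-Lx^\dag\|\ge c\d^{3/7}$ for all $k\ge k_0$.
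\end{enumerate}
\end{theorem}

\begin{proof}
By duality, every $v\in H^a$ equals $A^*\la$ for some $\la$ with $\|\la\|\le C\|v\|_a$. We have $L^2x^\dag=\omega+g$, where $g$ is smooth and $\omega$ is the point mass $6$ at $0$. So \eqref{kkt} and \eqref{sc} hold. Parseval's identity and $x^\dag\le|t|^3$ show that the triple \eqref{heat} satisfies
$$
\|\bar\nu\|^2\le C\tau^{-1/2},\qquad\|\bar\mu-Lx^\dag\|^2+|\l\bar\nu,x^\dag\r|\le C\tau^{3/2}.
$$
With $\tau=k^{-1/2}$ we get $\Theta_k\le C(k^{-3/4}+k\d^2)$, which proves (i).

For (ii), fix a nonzero $\phi\in C_c^\infty(\frac18,\frac14)$ and let $\eta=\d^{3/7}N^{-2}\phi(t)\cos(2\pi Nt)$ with a large integer $N$. For each real $r$, $\|\eta\|_r$ is comparable with $\d^{3/7}N^{r-2}$. We can therefore choose $N$ with $N^{2+a}\sim\d^{-4/7}$ and $\|A\eta\|\le\d$. For small $\d$ we have $|\eta|\le x^\dag$. Set $x^*=x^\dag+\eta$ and $b^\d=Ax^*$, so that $0\le x^*\le2x^\dag$. Write $L^2\eta=-A^*\la_\eta$ with $\|\la_\eta\|\le C\|\eta\|_{4+a}\le C\d^{-1/7}$. Adding $(\la_\eta,L\eta,0)$ to the triple above and applying \eqref{E1}, we get
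$$
\|y^k-Lx^*\|^2\le C(k^{-3/4}+\d^{-2/7}/k).
$$
For a sufficiently large constant $R$ and all $k\ge R\d^{-8/7}$, this is at most $\frac14\|L\eta\|^2$. For these $k$ we have $\|y^k-Lx^\dag\|\ge\frac12\|L\eta\|\ge c\d^{3/7}$.

For $8\le k\le R\d^{-8/7}$ we return to the reference point $x^\dag$, for which now $\Theta_k\le Ck^{-3/4}$. Let $\varphi(t)=\chi(R'k^{1/4}t)$ with $R'\ge1$. Then $\|\varphi\|\le(R')^{-1/2}k^{-1/8}$ and $\|L\varphi\|\le C(R')^{3/2}k^{3/8}$. By \eqref{E2} and \eqref{E4},
$$
\l Lx^\dag-y^k,L\varphi\r\ge6-Ck^{1/8}\|\varphi\|-Ck^{-7/8}\|L\varphi\|\ge1,
$$
if we first fix $R'$ large and then take $k\ge k_0$. Hence $\|y^k-Lx^\dag\|\ge ck^{-3/8}\ge c\d^{3/7}$.
\end{proof}

\section{\bf Proximal ADMM for general constraints}\label{sect4}

Theorem \ref{thm:upper} used the fact that the heat semigroup commutes with $L$ and preserves $\C$. Without such structure no rate survives. Like the slowly convergent examples in \cite{DY16}, the one below is a direct sum of increasingly degenerate blocks.

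\begin{theorem}\label{thm:none}
Let $r:(0,\infty)\to(0,\infty)$ satisfy $r(\d)\to0$ as $\d\to0$. There is a problem \eqref{prob} satisfying Assumption \ref{ass} and \eqref{sc}, with $A$ compact, $f=\frac12\|\cdot\|^2$ and $\C$ a closed subspace, and there are data with $\|b^\d-b\|\le\d$, with the following property. For any fixed parameters there are $k_0$ and $\d_0>0$ such that
$$
\err_k^-\ge r(\d)\qquad\text{for all }k\ge k_0\text{ and }0<\d\le\d_0 .
$$
\end{theorem}

\begin{proof}
Choose increasing numbers $K_j\ge125^j$, $j\ge1$, such that $r(\d)\le\frac12\,4^{-j}$ whenever $\d\le K_j^{-1/3}$. Put $\ep_j=5^{-j}/K_{j+1}$. Let $\X=\Y=\ell^2(\mathbb N;\mathbb R^3)$ and $\H=\ell^2(\mathbb N)$, and define
\begin{gather*}
(Ax)_j=2^{-j}x_{j1},\qquad(Lx)_j=(x_{j1},\,x_{j2},\,x_{j3}/\ep_j),\\
\C=\{x:\ x_{j3}=\ep_j(x_{j1}-x_{j2})\text{ for all }j\},\qquad x_j^\dag=4^{-j}(2,1,\ep_j),
\end{gather*}
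where $L$ has its maximal domain. Assumption \ref{ass} and \eqref{quad} hold, and $x^\dag\in\C\subset\dom(L)$. For $x\in\C$,
$$
\l Lx^\dag,Lx\r=3\sum_j4^{-j}x_{j1}=\big\l(3\cdot2^{-j})_j,\,Ax\big\r .
$$
Thus \eqref{sc} holds. Given a small $\d$, choose $i$ with $2^{-i}\le\d<2^{1-i}$. Let $\tilde x\in\C$ be obtained from $x^\dag$ by adding $(1,1,0)$ to the $i$-th block, and set $b^\d=A\tilde x$. Then $\|b^\d-b\|\le\d$. We apply Corollary \ref{cor} twice, both times with the triple $(0,0,0)$.

If $k\le\d^{-3}$, take $x^*=x^\dag$, so that $\Theta_k\le Ck^{1/3}$. Let $K_j\le k<K_{j+1}$, and let $\varphi$ be the unit vector of the coordinate $(j,2)$. Then $L\varphi=\varphi$, $A\varphi=0$, and $\varphi$ is within distance $\ep_j$ of $\C$. Since $\nu^k\perp\C$, \eqref{E2} gives
$$
|\l\nu^k,\varphi\r|\le C\ep_jk^{2/3}\le C5^{-j}.
$$
Also $(\Theta_k/k)^{1/2}\le Ck^{-1/3}\le C5^{-j}$. By \eqref{E4} and \eqref{E3}, the $(j,2)$ coordinates of $y^k$, $z^k$ and $x^k$ are $O(5^{-j})$. Those of $Lx^\dag$ and $x^\dag$ equal $4^{-j}$. Since $\d\le K_j^{-1/3}$, we obtain $\err_k^-\ge\frac12\,4^{-j}\ge r(\d)$ for $k\ge k_0$, with $k_0$ independent of $\d$.

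If $k>\d^{-3}$, take $x^*=\tilde x$, so that $\Theta_k\le C$. The three residuals in \eqref{E3} then have norm $O(\d^{3/2})$. Since $2^i\le2/\d$, the $(i,1)$ coordinates of $z^k$, $y^k$ and $x^k$ equal $x^\dag_{i1}+1+O(\d^{1/2})$. Hence $\err_k^-\ge\frac12\ge r(\d)$ for small $\d$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BO04} M. Burger and S. Osher, Convergence rates of convex variational regularization, \emph{Inverse Problems} 20 (2004), 1411--1421.

\bibitem{CSYZZ26} K. Chen, D. Sun, Y. Yuan, G. Zhang and X. Zhao, ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound, arXiv:2608.16610, 2026.

\bibitem{DY16} D. Davis and W. Yin, Convergence rate analysis of several splitting schemes, in \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}, Springer, 2016; arXiv:1406.4834.

\bibitem{F71} J. Frehse, Zum Differenzierbarkeitsproblem bei Variationsungleichungen h\"oherer Ordnung, \emph{Abh. Math. Sem. Univ. Hamburg} 36 (1971), 140--149.

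\bibitem{FG12} K. Frick and M. Grasmair, Regularization of linear ill-posed problems by the augmented Lagrangian method and variational inequalities, \emph{Inverse Problems} 28 (2012); arXiv:1204.0771.

\bibitem{FLR11} K. Frick, D. A. Lorenz and E. Resmerita, Morozov's principle for the augmented Lagrangian method applied to linear inverse problems, \emph{Multiscale Model. Simul.} 9 (2011); arXiv:1010.5181.

\bibitem{FS10} K. Frick and O. Scherzer, Regularization of ill-posed linear equations by the non-stationary augmented Lagrangian method, \emph{J. Integral Equations Appl.} 22 (2010), 217--257.

\bibitem{HSW14} M. Hinterm\"uller, A. Schiela and W. Wollner, The length of the primal-dual path in Moreau--Yosida-based path-following methods for state constrained optimal control, \emph{SIAM J. Optim.} 24 (2014), 108--126.

\bibitem{JJLW16} Y. Jiao, Q. Jin, X. Lu and W. Wang, Alternating direction method of multipliers for linear inverse problems, \emph{SIAM J. Numer. Anal.} 54 (2016), 2114--2137; arXiv:1601.02773.

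\bibitem{JJLW17} Y. Jiao, Q. Jin, X. Lu and W. Wang, Preconditioned alternating direction method of multipliers for inverse problems with constraints, \emph{Inverse Problems} 33 (2017), 025004.

\bibitem{Jin23} Q. Jin, On convergence rates of proximal alternating direction method of multipliers, arXiv:2310.06211, 2023.

\bibitem{P82} S. W. Provencher, A constrained regularization method for inverting data represented by linear algebraic or integral equations, \emph{Comput. Phys. Commun.} 27 (1982), 213--227.

\bibitem{RLY19} E. K. Ryu, Y. Liu and W. Yin, Douglas--Rachford splitting and ADMM for pathological convex optimization, \emph{Comput. Optim. Appl.} 74 (2019); arXiv:1801.06618.

\end{thebibliography}

\end{document}
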